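# When does truncation stabilize stochastic gradient descent for heavy-tailed LAD regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constant step size stochastic gradient descent (SGD) for truncated least absolute deviation (LAD) regression with regressors of tail index $\mu>1$. For independent data and a family of losses running from LAD to Catoni's logarithmic truncation, we determine exactly when the time-averaged expected risk stays bounded. For a scalar response, the iterates have tail index $\mu-1$ both with and without Catoni's truncation. An $\ell_1$ penalty does not change this index for LAD. Combined with the truncation it gives the index $\mu$, which no Lipschitz loss improves. Without a penalty the best possible index is $\mu-1/(\mu+1)$, so every nontrivial Lipschitz loss has diverging risk when $\mu<\sqrt2$. Finally, we give vector autoregressions on which truncated SGD has diverging risk, although its risk is bounded on independent samples from the same distribution.

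## 1. Introduction

Given an input $X\in\mathbb R^{d_1}$ and an output $Y\in\mathbb R^{d_2}$, least absolute deviation (LAD) regression looks for a matrix $\theta$ with small risk
$$R_{\ell_1}(\theta)=\mathbb E|Y-\theta X|.$$
For heavy-tailed data, Zhang and Zhou [16] passed the loss through a truncation function of Catoni [5]. Chen, Jin, Li and Xu [6] extended this approach to infinite variance, and Wang, Li, Xiao, Xu and Zhang [15] extended it to multivariate time series. The loss used in the experiments of [15] is
$$\lambda^{-1}\psi_\alpha(\lambda|Y-\theta X|),\qquad \psi_\alpha(u)=\log(1+u+u^\alpha/\alpha),\quad \alpha\in(1,2],\ \lambda>0. \tag{1.1}$$

The theory in [15] concerns a global minimizer. Its experiments run unprojected SGD with a constant step $\eta>0$ and an entrywise $\ell_1$ penalty of weight $\gamma$:
$$\theta_{k+1}=\theta_k+\eta\,\Psi(Y_k-\theta_kX_k)X_k^\top-\eta\gamma\operatorname{sgn}(\theta_k). \tag{1.2}$$
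Here the *score* $\Psi$ is the gradient of the loss in the residual. Two observations are reported there without proof: the untruncated risk tends to blow up, and the penalty is important for convergence. This raises a question. **What do the truncation and the penalty each contribute to the stability of (1.2), and could another loss do better?**

Existing results do not answer it. Gersho [8] bounded the averaged error of the LAD recursion under finite variance. Zhang, Huo, Chen and Xie [17] treat losses of at least linear growth with sub-exponential regressors. Qu, Blanchet and Glynn [14] prove polynomial convergence in sub-quadratic examples with additive heavy-tailed noise. Limit theorems and exact tail laws under infinite variance are known for strongly restoring recursions [2, 12], and the tail index for least squares is studied in [7, 9]. For (1.1), the restoring force vanishes at infinity, and the tail of the gradient depends on how close $\theta_k-\theta^*$ is to a matrix of low rank. To our knowledge, no tail index was known for such a loss.

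The contributions of this paper are as follows.

(i). For independent data and scores decaying like $|r|^{-q}$, $0\le q\le1$, we give a necessary and sufficient condition for bounded risk in every output dimension. We also find the growth exponent when the condition fails, and the exact tail index of the iterates when $d_2\le2$.

(ii). For $d_2=1$ we find the best tail index over all bounded scores. With regressors of tail index $\mu$, the indices are:

| Loss | $\gamma=0$ | $\gamma>0$ |
|---|---|---|
| LAD or Huber | $\mu-1$ | $\mu-1$ |
| Truncated loss (1.1) | $\mu-1$ | $\mu$ |
| Best Lipschitz loss | $\mu-\frac1{\mu+1}$ | $\mu$ |

In the first two rows, the risk is bounded exactly when the index exceeds one. Thus for $\mu\le2$ the truncation and the penalty each fail alone and succeed together.

(iii). For independent data with $d_2\ge2$, the truncation (1.1) alone does keep the risk bounded. We show that arbitrarily weak autoregressive dependence can destroy this property.

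Section 2 states the results for independent data, and Section 3 proves them. Section 4 treats vector autoregression. The remaining proofs are in the appendices.

## 2. Preliminaries and Main Results

### 2.1. Notation, Assumptions and Setting

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\mathrm{Leb}$ for Lebesgue measure. The sign in (1.2) is entrywise, with $\operatorname{sgn}0=0$. Positive constants $c,C$ may depend on all fixed parameters, but not on $k,n,t,T$ or the current iterate.

Let $Y_k=\theta^*X_k+\xi_k$ for $k\ge0$. Fix $\mu>1$, $\eta>0$, $\gamma\ge0$ and a deterministic $\theta_0$.

**Assumption 2.1.** The pairs $(X_k,\xi_k)$ are i.i.d., $X_k$ is independent of $\xi_k$, and $d_1\ge3$. Their densities $f$ and $g$ satisfy
$$c(1+|x|)^{-d_1-\mu}\le f(x)\le C(1+|x|)^{-d_1-\mu},\qquad g(z)\le C(1+|z|)^{-d_2-\mu}.$$

Multivariate Student regressors are an example. The noise may be light-tailed or heavy-tailed, and no symmetry is required.

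**Definition 2.2.** A Borel score has *order* $q\in[0,1]$ if $\Psi(0)=0$ and $\Psi(r)=h(|r|)r/|r|$ for $r\neq0$, where
$$c\,u(1+u)^{-1-q}\le h(u)\le C(1+u)^{-q},\qquad u>0.$$

The LAD and Huber scores have order $0$. The loss $(1+|r|)^{1-q}$ gives order $q<1$. The loss (1.1) has $h(u)=\psi_\alpha'(\lambda u)$, which gives order $1$.

Throughout, we put
$$\Delta_k=\theta_k-\theta^*,\qquad S_k=\|\Delta_k\|,\qquad r_k=\xi_k-\Delta_kX_k,\qquad J_k=|\Psi(r_k)||X_k|,$$
and let $\mathcal F_k$ be generated by the data with index less than $k$. We measure stability by
$$M_n(p)=\frac1n\sum_{k<n}\mathbb ES_k^p\quad(p>0),\qquad \bar R_n=\frac1n\sum_{k<n}\mathbb ER_{\ell_1}(\theta_k).$$
The *tail index* of the iterates is $\sup\{p:\sup_nM_n(p)<\infty\}$. Since $\Delta\mapsto\mathbb E|\Delta X|$ is a norm,
$$cM_n(1)-C\le\bar R_n\le CM_n(1)+C. \tag{2.1}$$

We call $\theta_0$ *generic* if $\operatorname{rank}\Delta_0\ge d_2\wedge2$ and $\Delta_0\ne\eta\gamma\operatorname{sgn}\theta_0$. Almost every starting point is generic.

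### 2.2. Why Truncation Is Not Enough

The following heuristic is not used in the proofs. Take a scalar model with the loss (1.1) and $\gamma=0$. As $|X|\to\infty$, one step of (1.2) tends to
$$\Delta\mapsto\Delta-\rho^2/\Delta,\qquad \rho=\sqrt{\eta\alpha/\lambda}. \tag{2.2}$$
This is Boole's transformation [1]. A huge regressor therefore usually produces a bounded step, but the map has a pole. A jump of size $t$ occurs when $|X|\approx t$ and $|\Delta|\lesssim1/t$, which has probability about $t^{-\mu-1}$. For LAD the corresponding probability is $t^{-\mu}$.

On the other hand, (2.2) needs about $t^2$ steps to return from level $t$, while LAD needs about $t$. Both methods therefore spend a fraction $t^{1-\mu}$ of their time above that level. The penalty restores the return time $t$ and keeps the smaller jump probability.

### 2.3. Main Results

With the convention $\mu/0=\infty$, define
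$$\nu=\begin{cases}1+q,&\gamma=0,\\1,&\gamma>0,\end{cases}\qquad \kappa_j=\min\Big\{\mu+j,\ \frac{\mu}{1-q}\Big\},\qquad \tau_j=\kappa_j-\nu>0 .$$

**Theorem 2.3.** *Let Assumption 2.1 hold, let $\Psi$ have order $q$, and let $\theta_0$ be generic.*

(i) *If $p<\tau_{d_2\wedge2}$, then $\sup_nM_n(p)<\infty$.*

(ii) *Suppose that $d_2<d_1$ or $\kappa_{d_2}=\mu/(1-q)$. If $p\ge\tau_{d_2}$, then $M_n(p)\to\infty$. In particular, for $d_2\le2$ the tail index equals $\tau_{d_2}$.*

(iii) *For every $d_2$, the risk $\bar R_n$ is bounded if and only if $\tau_{d_2}>1$. Otherwise $\bar R_n\to\infty$ and*
$$\bar R_n=n^{(1-\tau_{d_2})/\nu+o(1)}.$$

The next theorem assumes no monotonicity, symmetry or continuity of the score.

**Theorem 2.4.** *Let Assumption 2.1 hold with $d_2=1$. Let $\Psi:\mathbb R\to\mathbb R$ be bounded and Borel, with $\mathbb P(\Psi(\xi_0)\ne0)>0$, and let $\theta_0$ be arbitrary. If $\liminf_nM_n(p)<\infty$, then $p\le\mu$. If also $\gamma=0$, then*
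$$p\le\mu-\frac1{\mu+1}.$$

**Remark 2.1.** Both bounds are sharp by Theorem 2.3. The penalized loss (1.1) has tail index $\mu$. The unpenalized loss $(1+|r|)^{\mu/(\mu+1)}$ has tail index $\mu-1/(\mu+1)$, which exceeds one exactly when $\mu>\sqrt2$. For $\mu<\sqrt2$ and $\gamma=0$, every score in Theorem 2.4 gives $\bar R_n\to\infty$.

**Remark 2.2.** None of these exponents depends on $\eta$, $\lambda$, $\alpha$ or the size of a positive $\gamma$. For $d_2=1$ and $\mu<2$, the risk grows like $n^{2-\mu+o(1)}$ for LAD and like $n^{(2-\mu)/2+o(1)}$ for the unpenalized loss (1.1). In both cases small moments stay bounded, so the divergence comes from rare excursions.

**Remark 2.3.** We do not determine the exact tail index when $d_2\ge3$ and $\mu/(1-q)>\mu+2$, although the risk is bounded there by (iii). We also leave open whether some general score gives bounded risk at $\mu=\sqrt2$ with $\gamma=0$.

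## 3. Proofs of Theorems 2.3 and 2.4

### 3.1. The Strategy of the Proof

There are three ingredients.

(i) *Excursions.* A jump to level $t$ is followed by about $t^\nu$ steps at that level. This gives the lower bounds on moments.

(ii) *Non-degeneracy.* A large regressor rarely has a small residual unless $\Delta_k$ is close to a matrix of low rank. We bound negative moments of its leading singular values.

(iii) *Drift.* A Lyapunov inequality turns the resulting jump estimates into upper bounds on moments.

The methods in (i) and (iii) are standard for Markov chains; see [4, 10, 13]. For $q=0$ they reproduce the loss of one moment familiar from queues [11]. The jump and non-degeneracy estimates are specific to (1.2).

### 3.2. The Excursion Technique

We use the following bound on the speed of return, for an exponent $\nu\ge1$:
$$\mathbb E[(S_k-S_{k+1})_+\mid\mathcal F_k]\le C_0S_k^{1-\nu}\quad\text{on }\{S_k\ge1\}. \tag{3.1}$$
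Convexity of the norm gives
$$(S_k-S_{k+1})_+\le\eta|\Psi(r_k)||\Delta_kX_k|/S_k+C\gamma. \tag{3.2}$$
For a score of order $q$, the identity $\Delta_kX_k=\xi_k-r_k$ gives
$$|\Psi(r_k)||\Delta_kX_k|\le C\big((1+|r_k|)^{1-q}+|\xi_k|\big). \tag{3.3}$$
Under Assumption 2.1, Jensen's inequality now proves (3.1) with the $\nu$ of Section 2.3.

Call events $G_k$ *frequent* along a sequence of integers $n$ if $\sum_{k<n/2}\mathbb P(G_k)\ge cn$ for all large $n$ in that sequence. If $M_n(p)$ is bounded along the sequence, Markov's inequality shows that the events $\{S_k\le K\}$ are frequent for large $K$.

**Lemma 3.1.** *Let a nonnegative adapted process $(S_k)$ satisfy (3.1). Let $K\ge1$, let $l\ge1$ be an integer, and let $G_k\in\mathcal F_k$ be contained in $\{S_k\le K\}$. Suppose that a Borel function $\pi\ge0$ satisfies*
$$\mathbb P(S_{k+l}>2t\mid\mathcal F_k)\ge\pi(t)\quad\text{on }G_k$$
*for all $k$ and all $t\ge t_0>K$. Put $N=\lceil t^\nu/(2C_0)\rceil$. Then for $t\ge t_0$ and $n\ge2(l+N)$,*
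$$\sum_{k<n}\mathbb P(S_k>t)\ge\frac{N\pi(t)}{2l}\sum_{k<n/2}\mathbb P(G_k). \tag{3.4}$$
*If $M_n(p)$ is bounded and the $G_k$ are frequent along a common sequence, then*
$$\int_{t_0}^\infty t^{p+\nu-1}\pi(t)\,dt<\infty. \tag{3.5}$$

### 3.3. Auxiliary Lemmas

The next three lemmas hold under the hypotheses of Theorem 2.3. Let $W_j(\Delta)$ be the product of the $j$ largest singular values of $\Delta$. Fix $a\in(0,1)$ and $j\in\{1,2\}$ with $j\le d_2$.

**Lemma 3.2.** *For $y>0$, we have $\mathbb P(|r_k|\le y\mid\mathcal F_k)\le Cy/S_k$. For $0<m<\min\{\mu+aj,\mu/(1-q)\}$,*
$$\mathbb E[J_k^m\mid\mathcal F_k]\le C\big(1+W_j(\Delta_k)^{-a}\big).$$

**Lemma 3.3.** *For all $k\ge0$, we have $\mathbb EW_1(\Delta_k)^{-a}\le C$. If $d_2\ge2$, then also*
$$\mathbb EW_2(\Delta_{k+1})^{-a}\le C(1+\mathbb ES_k^q).$$

**Lemma 3.4.** *For $\nu<m<\min\{\mu+aj,\mu/(1-q)\}$,*
$$\mathbb E[S_{k+1}^m\mid\mathcal F_k]\le S_k^m-cS_k^{m-\nu}+C\big(1+W_j(\Delta_k)^{-a}\big).$$

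Lemmas 3.1–3.4 are proved in Appendix B.

### 3.4. Proof of Theorem 2.3

**Part (i).** Take $j=1$ if $d_2=1$ or $\kappa_2=\kappa_1$, and take $j=2$ otherwise. Then $\kappa_j=\kappa_{d_2\wedge2}$.

If $j=2$, we have $\kappa_2>1+2q$. For $q\le1/2$ this follows from $\kappa_2>\mu+1>2$. For $q>1/2$ it follows from $(1+2q)(1-q)<1$ and $\mu+2>3$.

Choose $m\in[p+\nu,\kappa_j)$, with $m>1+2q$ if $j=2$. Then choose $a<1$ with $m<\mu+aj$. Lemmas 3.3 and 3.4 give, with $S_{-1}=0$,
$$\mathbb ES_{k+1}^m\le\mathbb ES_k^m-c\,\mathbb ES_k^{m-\nu}+C+C\mathbf 1_{\{j=2\}}\mathbb ES_{k-1}^q .$$
The case $k=0$ uses $W_j(\Delta_0)>0$, and all expectations are finite by induction. If $j=2$, then $m-\nu>q$, so $s^q\le\epsilon s^{m-\nu}+C_\epsilon$ for every $\epsilon>0$. Summing over $k<n$ and absorbing the last term, we obtain
$$\mathbb ES_n^m+c\sum_{k<n}\mathbb ES_k^{m-\nu}\le Cn. \tag{3.6}$$
This proves (i).

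**Part (ii).** We condition on $\mathcal F_k$ with $S_k\le K$ and exhibit two kinds of jumps. Let $T$ be large and $\epsilon$ a small constant.

First let $q<1$. Since $g$ is bounded, the event
$$T\le|X_k|\le2T,\qquad|\xi_k|\le T,\qquad|r_k|\ge\epsilon$$
has probability at least $cT^{-\mu}$. On it $|r_k|\le CT$, so $J_k\ge cT^{1-q}$.

Next let $d_2<d_1$, and choose a subspace of $\ker\Delta_k$ of dimension $d_1-d_2$. Require the projection of $X_k$ on this subspace to have length in $[T,2T]$, and its orthogonal component to have length at most $\epsilon/K$. Require also $2\epsilon\le|\xi_k|\le1/\epsilon$. This event has probability at least $cT^{-\mu-d_2}$. On it $\epsilon\le|r_k|\le\epsilon+1/\epsilon$, so $J_k\ge cT$.

We have $S_{k+1}\ge\eta J_k-C$. Under either hypothesis of (ii), Lemma 3.1 therefore applies with
$$G_k=\{S_k\le K\},\qquad l=1,\qquad\pi(t)=ct^{-\kappa_{d_2}}. \tag{3.7}$$
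If $\liminf_nM_n(p)<\infty$, then (3.5) forces $p<\kappa_{d_2}-\nu$.

**Part (iii).** Write $\tau=\tau_{d_2}$. Since $\mu+2-\nu>1$, the condition $\tau>1$ implies $\tau_{d_2\wedge2}>1$. The risk is then bounded by (i) and (2.1).

Suppose $\tau\le1$. Then either $d_2=1$ or $\kappa_{d_2}=\kappa_2=\mu/(1-q)$. In both cases $\tau=\tau_{d_2\wedge2}$ and (ii) applies, so $\bar R_n\to\infty$.

By (i), the events in (3.7) are frequent along all integers when $K$ is large. Take $t=c_1n^{1/\nu}$ in (3.4), with $c_1$ small. This gives
$$M_n(1)\ge ct^{1-\tau}\ge cn^{(1-\tau)/\nu}.$$
For $p<\tau$ close to $\tau$, (3.6) gives $M_n(p)\le C$ and $M_n(p+\nu)\le Cn$. Hölder's inequality then gives $M_n(1)\le Cn^{(1-p)/\nu}$. Let $p\uparrow\tau$ and use (2.1). ∎

### 3.5. Proof of Theorem 2.4

We work along a sequence on which $M_n(p)$ is bounded.

*Step 1: the events $G_k=\{1/K\le S_k\le K\}$ are frequent for large $K$.* Translation is continuous in $L^1$. Hence there are $\epsilon,\delta>0$ such that
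$$\mathbb P(|\Psi(\xi_0-z)|\ge\epsilon)\ge\epsilon\qquad\text{for }|z|\le\delta.$$
Choose $L$ with $\eta\epsilon L\ge2+\eta\gamma\sqrt{d_1}$, and suppose $S_k\le\min\{1,\delta/(2L)\}$. With conditional probability at least $c$, we have $L\le|X_k|\le2L$ and $|\Psi(r_k)|\ge\epsilon$. In that case $1\le S_{k+1}\le C$. Thus for any $K_0$ and all sufficiently large $K$,
$$\mathbb P(S_k\le K_0)\le\mathbb P(G_k)+C\,\mathbb P(G_{k+1}).$$
Summing over $k<n/2$ proves the claim.

*Step 2: a constraint on the score.* On $G_k$, for $T\ge T_0$ and Borel $D\subseteq[-T,T]$,
$$\mathbb P(|X_k|\ge T,\ r_k\in D\mid\mathcal F_k)\ge cT^{-\mu-1}\mathrm{Leb}(D).$$
To see this, require $|\xi_k|\le T$, and require the component of $X_k$ orthogonal to $\Delta_k$ to have length in $[T,2T]$. The remaining coordinate must lie in $(\xi_k-D)/S_k$. This is a subset of $[-2KT,2KT]$ of measure at least $\mathrm{Leb}(D)/K$, so the lower bound on $f$ applies.

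Consequently, in Lemma 3.1 we may take $l=1$ and the bounded nonincreasing function
$$\pi(t)=c\sup_{T\ge T_0}T^{-\mu-1}\mathrm{Leb}\{z\in[-T,T]:\eta T|\Psi(z)|>3t\}.$$
Whenever (3.1) holds with an exponent $\nu$, (3.5) and the layer-cake formula give
$$\sup_{T\ge T_0}T^{m-\mu-1}\int_{-T}^T|\Psi(z)|^m\,dz<\infty,\qquad m=p+\nu. \tag{3.8}$$
Since $\Psi$ is not zero almost everywhere, $m\le\mu+1$. By (3.2), the exponent $\nu=1$ is always allowed. Hence $p\le\mu$.

*Step 3: the case $\gamma=0$.* Put $\bar\Psi(T)=T^{-1}\int_{-T}^T|\Psi|$. Call $b\in[0,1]$ admissible if $\bar\Psi(T)=O(T^{-b})$. The value $b=0$ is admissible.

We claim that (3.1) holds with $\nu=1+b$ for every admissible $b$. Condition on $\mathcal F_k$ with $S_k=s\ge1$. The variable $U=\Delta_kX_k/s$ has density at most $C(1+|u|)^{-1-\mu}$. Also $\mathbb P(|\xi_0|>|z|/2)\le C(1+|z|)^{-\mu}$. Therefore
$$\begin{aligned}\mathbb E\big[|\Psi(\xi_k-sU)||U|\big]&\le\frac Cs\int|\Psi(z)|\,\mathbb E\Big(1+\frac{|z-\xi_k|}s\Big)^{-\mu}dz\\&\le\frac Cs\int|\Psi(z)|\Big(1+\frac{|z|}s\Big)^{-\mu}dz\\&\le C\sum_{i\ge0}2^{-i(\mu-1)}\bar\Psi(2^is)\le Cs^{-b}.\end{aligned}$$
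The claim follows from (3.2).

Let $b_*$ be the supremum of the admissible values. For admissible $b$, Step 2 gives $m=p+1+b\le\mu+1$. By (3.8) and Jensen's inequality, $\bar\Psi(T)=O(T^{\mu/m-1})$, so $b_*\ge1-\mu/m$.

Let $b$ tend to $b_*$ through admissible values. Then $m_*=p+1+b_*$ lies in $[1,\mu+1]$ and
$$p=m_*-1-b_*\le m_*-2+\mu/m_* .$$
The right side is convex in $m_*$. Its values at the endpoints are $\mu-1$ and $\mu-1/(\mu+1)$, and the second is larger. ∎

## 4. Application to Vector Autoregression

Consider the stationary VAR(1) process
$$Z_{k+1}=\Phi Z_k+\xi_k\in\mathbb R^d,$$
where $\Phi$ has spectral radius less than one. As in [15], we run (1.2) along the trajectory, with $X_k=Z_k$, $Y_k=Z_{k+1}$ and $\theta^*=\Phi$. Now $\mathcal F_k=\sigma(Z_0,\xi_0,\dots,\xi_{k-1})$, and the following replaces Assumption 2.1.

**Assumption 4.1.**

(i) The $\xi_k$ are i.i.d. and integrable, and their density is bounded away from zero on compact sets.

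(ii) The matrix $\Phi$ has a real eigenvalue $\phi\ne0$. If $P$ is the orthogonal projection on its eigenspace, then for all large $T$,
$$\mathbb P\big(T\le|P\xi_0|\le2T,\ |\xi_0-P\xi_0|\le C\big)\ge cT^{-\mu}.$$

This covers every nonzero stable diagonal $\Phi$ with independent Student coordinates of index $\mu$.

**Theorem 4.2.** *Let Assumption 4.1 hold, and use the loss (1.1) with $\gamma=0$. For every $d$, $\eta$, $\lambda$, $\alpha$ and $\theta_0$, we have $M_n(p)\to\infty$ for all $p\ge\mu-1$. In particular, $\bar R_n\to\infty$ when $\mu\le2$.*

The proof is in Appendix A. Its idea is that the vector form of (2.2), namely $v\mapsto v-\rho^2v/|v|^2$, sends the whole sphere $|v|=\rho$ to the origin. One large innovation creates two successive large regressors in the same direction. The first can move the iterate from near this sphere to near the pole, and the second then causes a large jump. Only one scalar coincidence is needed, whatever the dimension.

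**Corollary 4.3.** *Let $d\ge3$ and $\Phi=\phi I$ with $0<|\phi|<1$. Let the innovations be isotropic $\mu$-stable with $1<\mu<2$. Use the loss (1.1) with $\gamma=0$ and a generic $\theta_0$. Then $\bar R_n$ is bounded when SGD is run on independent copies of $(Z_0,Z_1)$, and $\bar R_n\to\infty$ when it is run along one trajectory.*

*Proof.* Both $Z_0$ and $\xi_0$ are isotropic $\mu$-stable. Such a density is positive, continuous and asymptotic to a positive multiple of $|x|^{-d-\mu}$ [3]. Thus Assumption 2.1 holds for independent copies, and Assumption 4.1 holds for the trajectory. Apply Theorem 2.3(iii), with $\tau_d=\mu+d-2>1$, and Theorem 4.2. ∎

**Remark 4.1.** Theorem 4.2 supports the observation in [15] that truncated SGD needs a penalty on autoregressive data. The simulations there use one-sided innovations, which Assumption 4.1(i) excludes. We have not proved that the penalty is sufficient under dependence.

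## Appendix A. Proof of Theorem 4.2

The function $h(u)=\psi_\alpha'(\lambda u)$ is positive, continuous and bounded on $[0,\infty)$. Direct differentiation gives
$$\lim_{u\to\infty}uh(u)=\alpha/\lambda,\qquad\|D\Psi(r)\|\le C|r|^{-2}\quad(|r|\ge1). \tag{A.1}$$
By (3.2) and (3.3) with $q=1$, condition (3.1) holds with $\nu=2$.

Suppose $M_n(p)$ is bounded along a sequence. Since $(Z_k)$ is stationary, the events $G_k=\{S_k\le K,\ |Z_k|\le K\}$ are frequent for large $K$. Let $\rho$ be as in (2.2).

*Step 1: reaching the sphere.* We show that there is $K'$ such that, on $G_k$, for every unit vector $u$ and interval $I\subseteq[\rho/2,2\rho]$,
$$\mathbb P\big(|\Delta_{k+2}u|\in I,\ S_{k+2}+|Z_{k+2}|\le K'\mid\mathcal F_k\big)\ge c\,\mathrm{Leb}(I). \tag{A.2}$$

On $G_k$ we have $S_{k+1}\le K_1:=K+\eta K\sup h$. Choose $L$ with $\eta(L-1)h(1)\ge2\rho+K_1$. With conditional probability at least $c$, we have $|Z_{k+1}-Lu|\le1$. Condition on $\mathcal F_{k+1}$ within this event, and write
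$$\Delta_{k+2}u=v+b\,\Psi(r_{k+1}),\qquad v=\Delta_{k+1}u,\quad b=\eta\langle Z_{k+1},u\rangle.$$

The set $D=\{(z-v)/b:|z|\in I,\ \langle z,v\rangle\le0\}$ has measure at least $c\,\mathrm{Leb}(I)$. Its points have norm between $\rho/(2\eta(L+1))$ and $h(1)$. By the intermediate value theorem, $D$ lies in the image under $\Psi$ of a fixed annulus $\{1\le|r|\le C_1\}$.

Since $\Psi$ is Lipschitz on this annulus, the preimage of $D$ there has measure at least $c\,\mathrm{Leb}(I)$. The conditional density of $r_{k+1}$ is bounded below on the annulus. When $r_{k+1}$ lies in it, $S_{k+2}$ and $|Z_{k+2}|$ are bounded by a constant. This proves (A.2).

*Step 2: collapse and jump.* By (A.1), $\eta Th(Ts)\to\rho^2/s$ as $T\to\infty$. So for large $T$ there is a smallest $\rho_T\in[3\rho/4,3\rho/2]$ with
$$\rho_T=\eta Th(T\rho_T).$$
Put $T=|P\xi_{k+2}|$ and $u=P\xi_{k+2}/T$. For large $t$, consider the event on which

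- $t\le T\le2t$ and $|\xi_{k+2}-Tu|\le C$;
- $|\Delta_{k+2}u|\in[\rho_T,\rho_T+1/T]$ and $S_{k+2}+|Z_{k+2}|\le K'$;
- $|\xi_{k+3}|\le1$ and $|\xi_{k+4}|\le1$.

Because $\xi_{k+2}$ is independent of $\mathcal F_{k+2}$, we may condition on it before applying (A.2). On $G_k$, the event therefore has conditional probability at least $ct^{-\mu-1}$.

We follow the recursion on this event, with uniform constants in all error terms. Since $|r_{k+2}|=T+O(1)$ and $Z_{k+2}=O(1)$, we have $\Delta_{k+3}=\Delta_{k+2}+O(1/T)$. Hence, for a unit vector $e$,
$$\Delta_{k+3}u=\rho_Te+O(1/T),\qquad Z_{k+3}=Tu+O(1),\qquad r_{k+3}=-T\rho_Te+O(1).$$
By (A.1), $\Psi(r_{k+3})=-h(T\rho_T)e+O(T^{-2})$. Thus $\Delta_{k+4}=O(1)$ and
$$\Delta_{k+4}u=\big(\rho_T-\eta Th(T\rho_T)\big)e+O(1/T)=O(1/T).$$
Now $Z_{k+4}=\phi Tu+O(1)$, so $r_{k+4}=O(1)$. This residual is almost surely nonzero, and therefore $|\Psi(r_{k+4})|\ge c$. It follows that $S_{k+5}\ge cT-C$.

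After rescaling $t$, Lemma 3.1 applies with $l=5$, $\nu=2$ and $\pi(t)=ct^{-\mu-1}$. Then (3.5) forces $p<\mu-1$. The assertion on the risk follows from (2.1), which holds because $Z_0$ is integrable and has a density. ∎

## Appendix B. Proofs of Auxiliary Lemmas

**Proof of Lemma 3.1.** Let $E_k$ be the event that $G_k$ occurs and $S_i>t$ throughout the window $k+l\le i<k+l+N$.

Suppose $S_{k+l}>2t$. Sum the downward increments in this window, stopping when the process first reaches $[0,t]$. By (3.1), this sum has conditional mean at most $(N-1)C_0t^{1-\nu}\le t/2$. It exceeds $t$ if the process does reach $[0,t]$. Markov's inequality gives $\mathbb P(E_k)\ge\pi(t)\mathbb P(G_k)/2$.

Suppose that $E_k$ and $E_{k'}$ both occur, with $k<k'$, and that both windows contain $i$. Then $k'<i$ and $S_{k'}\le K<t$, while the process exceeds $t$ on $[k+l,i]$. Hence $k'<k+l$. Each time therefore belongs to at most $l$ such windows, and
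$$N\sum_{k<n/2}\mathbf 1_{E_k}\le l\sum_{i<n}\mathbf 1_{\{S_i>t\}}.$$
Taking expectations proves (3.4). For (3.5), apply Fatou's lemma to
$$M_n(p)=\int_0^\infty pt^{p-1}\,\frac1n\sum_{k<n}\mathbb P(S_k>t)\,dt.\qquad∎$$

In the remaining proofs we drop the index $k$ and write $\mathbb E_k,\mathbb P_k$ for conditioning on $\mathcal F_k$. Sums over $T$ or $y$ run over $1,2,4,\dots$.

**Proof of Lemma 3.2.** Let $D_T=\{T\le1+|X|<2T\}$. Fix $\xi$ and use singular vector coordinates for $\Delta$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. For $i\le j$, the condition $|r|\le y$ confines the $i$-th coordinate of $X$ to an interval of length $2y/\sigma_i$. The upper bound on $f$ gives
$$\mathbb P_k(D_T,\ |r|\le y)\le CT^{-\mu}\min\{1,(y/T)^j/W_j(\Delta)\}.$$
Summing over $T$ with $j=1$ proves the first assertion.

The assumption on $m$ lets us choose $b\in[0,aj)$ with $m-\mu<b\le qm$. Using $\min\{1,x\}\le x^a$, we get
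$$\begin{aligned}\mathbb E_k[(1+|r|)^{-b};D_T]&\le CT^{-\mu}\Big(T^{-b}+W_j(\Delta)^{-a}\sum_{y\le T}y^{-b}(y/T)^{aj}\Big)\\&\le CT^{-\mu-b}\big(1+W_j(\Delta)^{-a}\big).\end{aligned}$$
On $D_T$ we have $J^m\le CT^m(1+|r|)^{-b}$. Since $\sum_TT^{m-\mu-b}<\infty$, the second assertion follows. ∎

**Proof of Lemma 3.3.** If $V\in\mathbb R^d$ has density at most $C(1+|v|)^{-d-\mu}$, a decomposition into dyadic shells gives
$$\sup_{|e|=1,\,x\in\mathbb R}\mathbb E\big[(1+|V|)^{2a}|\langle e,V\rangle-x|^{-a}\big]\le C\sum_TT^{2a-d-\mu}T^{d-a}<\infty. \tag{B.1}$$
By Definition 2.2, $|\langle e,\Psi(r)\rangle|\ge c|\langle e,r\rangle|(1+|r|)^{-1-q}$. Also $1+|r|\le(1+S)(1+|\xi|)(1+|X|)$. Applying (B.1) first to $\xi$ and then to $X$, we obtain, uniformly in unit vectors $e,e'$,
$$\mathbb E_k|\langle e,\Psi(r)\rangle\langle e',X\rangle|^{-a}\le C(1+S)^{a(1+q)}. \tag{B.2}$$

Fix a matrix $A$ and write
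$$\Delta_{k+1}-A=B+\eta\Psi(r)X^\top,\qquad B=\Delta_k-A-\eta\gamma\operatorname{sgn}\theta_k.$$
Let $\sigma=W_1(B)$, and let superscripts denote coordinates in the singular vector bases of $B$. The $(1,2)$ entry of $\Delta_{k+1}-A$ is $\eta\Psi^{(1)}X^{(2)}$. Its first row is $(\sigma,0,\dots,0)$ plus a multiple of $X^\top$, so that row has norm at least $\sigma|X^{(2)}|/|X|$. By (B.1) and (B.2),
$$\mathbb E_k\|\Delta_{k+1}-A\|^{-a}\le C\min\{(1+S)^{2a},\sigma^{-a}\}\le C_A, \tag{B.3}$$
where the last step uses that $\|B-\Delta_k\|$ is bounded. Taking $A=0$, and using $\Delta_0\ne0$, proves the first assertion.

Now let $d_2\ge2$ and $A=0$. The minor of $\Delta_{k+1}$ with rows $1,2$ and columns $1,3$ equals $\eta\sigma\Psi^{(2)}X^{(3)}$. Every $2\times2$ minor is at most $W_2$ in absolute value. Hence (B.2) gives
$$\mathbb E_kW_2(\Delta_{k+1})^{-a}\le C(1+S)^{a(1+q)}\|B\|^{-a}\le C\big(1+S^q+\|B\|^{-a}\big),$$
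because $\|B\|\ge S/2$ for large $S$.

The matrix $\eta\gamma\operatorname{sgn}\theta_k$ takes finitely many values. Applying (B.3) at time $k-1$ to each of them gives $\mathbb E\|B\|^{-a}\le C$ for $k\ge1$. For $k=0$, we have $B\ne0$ since $\theta_0$ is generic. ∎

**Proof of Lemma 3.4.** Put $H=\Delta_{k+1}-\Delta_k$. For $m>1$ and $S>0$, Taylor's formula gives
$$\|\Delta+H\|^m\le S^m+mS^{m-2}\langle\Delta,H\rangle+C\mathbf 1_{\{m>2\}}S^{m-2}\|H\|^2+C\|H\|^m. \tag{B.4}$$
By Lemma 3.2, $\mathbb E_k\|H\|^m\le C(1+W_j(\Delta)^{-a})$. Together with the triangle inequality, this proves the lemma on any bounded range of $S$. It remains to treat large $S$. All limits below are uniform in $\Delta$ as $S\to\infty$.

For the linear term, write
$$\langle\Delta,\Psi(r)X^\top\rangle=\langle\Psi(r),\xi\rangle-|r|h(|r|).$$
Lemma 3.2 gives $\mathbb P_k(|r|\ge cS)\ge1/2$, so $\mathbb E_k[|r|h(|r|)]\ge cS^{1-q}$. The quantity $\mathbb E_k[|\xi|h(|r|)]$ is bounded. If $q>0$ it tends to zero, because $h(|r|)$ is bounded and tends to zero in probability. In all cases it is $o(S^{1-q})$. Finally, $\langle\Delta,\operatorname{sgn}\theta\rangle\ge S-C$. Therefore, for large $S$,
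$$\mathbb E_k\langle\Delta,H\rangle\le-cS^{2-\nu}.$$

If $m>2$, then $\kappa_1>2$. Apply Lemma 3.2 with $j=1$ and with its exponent $a$ close to one. It gives $\mathbb E_kJ^{m'}\le C$ on $\{S\ge1\}$ for some $m'>2$. For $\nu<2$, this implies $\mathbb E_k\|H\|^2=o(S^{2-\nu})$.

For $\nu=2$, we have $q=1$ and $\gamma=0$. Then $\|H\|=\eta J\to0$ in probability, and uniform integrability gives $\mathbb E_k\|H\|^2=o(1)$. Inserting these bounds in (B.4) completes the proof. ∎
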